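# THE MISSING SQUARE ROOT IN NONPARAMETRIC LIKELIHOOD ESTIMATION FOR LOCALLY STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

The known bounds for global Whittle estimation of a time-varying spectral density involve the integral of the metric entropy, whereas for independent data its square root is integrated. We show that, if only boundedness and entropy of the model are assumed, this loss is a real defect of the pre-periodogram. For Gaussian white noise, both slow exponents of Dahlhaus and Polonik are attained, even under entropy in the supremum norm, and their integral condition for weak convergence cannot be weakened. The examples do not satisfy their additional uniform bounds on Fourier coefficients.

We then remove the defect by averaging each lag of the pre-periodogram over time blocks that do not depend on the model. For linear locally stationary processes with sub-Gaussian innovations, the centered empirical spectral process obtained in this way is dominated by Gaussian white noise on every index class. Under a slightly stronger decay condition on the coefficients, the functional central limit theorem holds over every uniformly bounded pregaussian class. The global estimator attains the rate $n^{-1/(2+\gamma)}$ for every model with entropy $O(\epsilon^{-\gamma})$, $0<\gamma<2$, that is bounded away from zero and infinity and is either correctly specified or convex in the reciprocal.

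The main tool is a comparison inequality between families of quadratic forms and Gaussian linear forms.

**1. Introduction.** A locally stationary time series [5] is described by a spectral density $f(u,\lambda)$ that depends on rescaled time $u$ as well as on frequency $\lambda$. Prior knowledge about $f$ often takes the form of an infinite-dimensional class $\mathcal F$. An example is an autoregression whose innovation variance is known to increase. It is natural to maximize a likelihood over the whole of $\mathcal F$, and to expect an accuracy that is determined by the size of $\mathcal F$.

Dahlhaus and Polonik [6] developed this approach for a Whittle likelihood built from the pre-periodogram of Neumann and von Sachs [14]. For independent data, a class with bracketing entropy $H(\epsilon)=O(\epsilon^{-\gamma})$, $\gamma<2$, is handled through $\int\sqrt H$ [3, 15], and the rate is $n^{-1/(2+\gamma)}$. The pre-periodogram takes both signs, so bracketing is unavailable. The integral in [6] is therefore $\int H$, and the exponent of the global estimator drops to $1/(2+2\gamma)$ for $\gamma<1$ and to $(2-\gamma)/(4\gamma)$ for $1\le\gamma<2$. The authors recovered nearly optimal rates with sieves and asked whether global estimation can do as well. The question is repeated in [7], together with the question of non-Gaussian data. The functional limit theorem of [7] requires $\int H^2<\infty$, a condition that also appears in the recent paper [8]. The stationary theory goes back to [4, 13].

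We study the problem behind these questions: is there a theory for locally stationary processes in which, as for independent data, nothing about a bounded class matters except its size? The answer has two parts.

With the pre-periodogram, the square root cannot be recovered. For every entropy bound $H$ with $\int H=\infty$, there is a class obeying it in the supremum norm on which the empirical spectral process is not stochastically bounded. Both exponents of [6] are attained, and for $\gamma=2$ the estimator can be inconsistent. Birgé and Massart [3] showed that minimum contrast estimators can be suboptimal when $\int\sqrt H$ diverges. Here this happens for every $\gamma>0$, and it also happens for convex models. Our classes violate the uniform bounds on Fourier coefficients in Assumption 2.4(c) of [6]. We make no claim about the original estimator under those bounds.

A single modification of the pre-periodogram restores the square root for all classes at once. We average the products at lag $j$ over blocks whose length is proportional to $j$, with a logarithmic factor. Under the assumptions stated below, the modified statistic has the same finite-dimensional limits, and it is positive with probability tending to one when $\inf f>0$. It satisfies the functional central limit theorem on every uniformly bounded pregaussian class, and its global likelihood estimator has the rates familiar from independent data. Block periodograms and spectrograms cannot serve this purpose: no quadratic statistic that is nonnegative for all data is even $\sqrt n$-consistent for all bounded weight functions.

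Several ideas have precedents. Tensor wavelet smoothing of the pre-periodogram is the subject of [14]. For independent data, [2, 10, 16] showed that smoothed estimators can retain the limit behavior of the empirical measure, in [10, 16] even beyond Donsker classes. Talagrand's general bound for suprema of quadratic forms [18] involves the size of the index set in operator norm, as does the bound of Krahmer, Mendelson and Rauhut [11]. Our comparison inequality has no such term. Its proof borrows the self-bounding device of [11] and the conditional use of matrix Khintchine inequalities (see [1]). The additional step is to find a class of matrix families that reproduces itself under this argument.

Section 2 defines the estimators and gives their rates. Section 3 contains the comparison inequality and the results on the two empirical spectral processes. The proofs are in Section 4. Quoted inequalities and the bias calculation are collected in the Appendix.

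## 2. Basic ideas and the main results on estimation.

2.1. *Locally stationary processes.* Let $V(\cdot)$ denote total variation on $(0,1]$. Fix $\kappa>0$, and put $\ell(j)=1$ for $|j|\le1$ and $\ell(j)=|j|\log^{1+\kappa}|j|$ otherwise. The following assumption holds throughout. It is Definition 2.1 of [6] with independent sub-Gaussian innovations.

ASSUMPTION 2.1. The observations are $X_{t,n}=\sum_{j\in\mathbf Z}a_{t,n}(j)\varepsilon_{t-j}$, $t=1,\dots,n$. The $\varepsilon_t$ are i.i.d. with mean zero, variance one and $\mathbb E\exp(\varepsilon_t^2/\nu^2)\le2$. There are functions $a(\cdot,j)$ on $(0,1]$ and a constant $K$ such that, for all $j$ and $n$,

$$\max\Big\{\sup_t|a_{t,n}(j)|,\ \sup_u|a(u,j)|,\ V(a(\cdot,j))\Big\}\le\frac K{\ell(j)},\qquad \sum_{t=1}^n\Big|a_{t,n}(j)-a\Big(\frac tn,j\Big)\Big|\le K.$$

The local covariances and the time-varying spectral density are

$$c(u,j)=\sum_ia(u,i+j)a(u,i),\qquad f(u,\lambda)=\frac1{2\pi}\sum_{j}c(u,j)\cos(j\lambda).$$

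Let $\mathcal H$ be the Hilbert space of real square integrable functions on $(0,1]\times[-\pi,\pi]$ that are even in $\lambda$. Its inner product is $\langle\cdot,\cdot\rangle$ and its norm is $\rho_2$. For $\Phi\subset\mathcal H$, let $H(\epsilon,\Phi)$ be the logarithm of the least number of closed $\rho_2$-balls of radius $\epsilon$ that cover $\Phi$. Let $H_\infty(\epsilon,\Phi)$ be the same quantity for the supremum norm. Up to a constant factor in $\epsilon$, it bounds both $H$ and the $L_2$ bracketing entropy. We also write

$$H_n(\epsilon,\Phi)=\min\{1+H(\epsilon,\Phi),\,n\}.$$

We assume $n\ge16$. Constants $C,c>0$ may depend on $K,\kappa,\nu$ and on the constants in the statement at hand, but not on $n$.

2.2. *The estimators.* Put $Y_{t,j}=X_{\lfloor t+1/2+j/2\rfloor,n}X_{\lfloor t+1/2-j/2\rfloor,n}$ if both indices lie in $\{1,\dots,n\}$, and $Y_{t,j}=0$ otherwise. The pre-periodogram, extended as a step function in time, is

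$$J_n(u,\lambda)=\frac1{2\pi}\sum_jY_{\lceil nu\rceil,j}\cos(j\lambda).$$

To define its modification, let

$$\omega=\lceil\log\log n\rceil,\qquad L=\omega\lceil\log^2n\rceil,\qquad m_j=L\max(|j|,\omega).\tag{1}$$

If $m_j\le n$, divide $\{1,\dots,n\}$ into consecutive blocks of length $m_j$, and join any remainder to the last full block. Let $B_j(u)$ be the block containing $\lceil nu\rceil$. The *averaged pre-periodogram* is

$$\bar J_n(u,\lambda)=\frac1{2\pi}\sum_{j:\,m_j\le n}\Big(\frac1{|B_j(u)|}\sum_{t\in B_j(u)}Y_{t,j}\Big)\cos(j\lambda).\tag{2}$$

Thus $\bar J_n=\Pi_nJ_n$ for an orthogonal projection $\Pi_n$ in $\mathcal H$ that depends on $n$ only.

For $Q\in\mathcal H$, consider the contrast

$$\mathcal L(g;Q)=\frac1{4\pi}\int_0^1\int_{-\pi}^\pi\Big\{\log g+\frac Qg\Big\}\,d\lambda\,du .$$

Given a model $\mathcal F\subset\mathcal H$, let $\hat f_n$ and $\bar f_n$ be any measurable estimators with values in $\mathcal F$ that minimize $\mathcal L(\cdot;J_n)$ and $\mathcal L(\cdot;\bar J_n)$, respectively, up to $1/n$. Both minimize over the whole model. Put $\mathcal F^*=\{1/g:g\in\mathcal F\}$.

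ASSUMPTION 2.2. All $g\in\mathcal F$ take values in $[1/M,M]$. Either $f\in\mathcal F$, in which case $f_{\mathcal F}=f$, or $\mathcal F^*$ is convex and $\mathcal L(\cdot;f)$ has a minimizer $f_{\mathcal F}$ in $\mathcal F$.

We measure the error by $d(g)=\rho_2(1/g-1/f_{\mathcal F})$.

In [6], functions are evaluated at the points $t/n$, whereas we integrate them over the cells $((t-1)/n,t/n]$. Integration is needed for statements about arbitrary subsets of $\mathcal H$. Our counterexamples for the pre-periodogram are valid under both conventions (Remark 4.3).

2.3. *Rates of convergence.* Let

$$r_n=\begin{cases}n^{-1/(2+2\gamma)},&0<\gamma<1,\\ n^{-(2-\gamma)/(4\gamma)},&1\le\gamma\le2.\end{cases}\tag{3}$$

For $\gamma<2$ these are, up to logarithms, the rates in Theorem 2.6, Part II, of [6].

THEOREM 2.3 (The pre-periodogram likelihood).

Part I (Upper bound). *Suppose that Assumption 2.2 holds and $H(\epsilon,\mathcal F^*)\le A_0\epsilon^{-\gamma}$ for all $\epsilon>0$, where $0<\gamma<2$. Then $d(\hat f_n)=O_P(r_n)$ if $\gamma\neq1$, and $d(\hat f_n)=O_P(r_n\sqrt{\log n})$ if $\gamma=1$.*

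Part II (Lower bound). *Let the data be standard Gaussian white noise and $0<\gamma\le2$. There is a class $\mathcal F\ni f$, not depending on $n$, that satisfies Assumption 2.2 and $H_\infty(\epsilon,\mathcal F^*)\le C\epsilon^{-\gamma}$, and for which*

$$\mathbb P(d(\hat f_n)\ge cr_n)\to1 .$$

*In particular, for $\gamma=2$ the estimator is inconsistent.*

Part III (Convex models). *For the same data and $0<\gamma<2$, there are classes $\mathcal F_n\ni f$ satisfying Assumption 2.2 with a fixed $M$, with $\mathcal F_n^*$ convex and $H(\epsilon,\mathcal F_n^*)\le C\epsilon^{-\gamma}$, for which*

$$\mathbb P\big(d(\hat f_n)\ge cn^{-(4-\gamma)/(8+2\gamma)}\big)\to1 .$$

All of these rates are slower than $n^{-1/(2+\gamma)}$ by a power of $n$. Averaging removes the loss.

THEOREM 2.4 (The averaged likelihood). *Suppose that Assumption 2.2 holds.*

Part I (Consistency). *Without any entropy condition, $d(\bar f_n)\to0$ in probability.*

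Part II (Rates). *If $\delta_n\ge n^{-1/2}\log^2n$ and*

$$\int_0^{\delta_n}\sqrt{H_n(\epsilon,\mathcal F^*)}\,d\epsilon\le A_1\sqrt n\,\delta_n^2,\tag{4}$$

*then $\mathbb P(d(\bar f_n)>x\delta_n)\le C/x$ for all $x\ge1$. In particular, if $H(\epsilon,\mathcal F^*)\le A_0\epsilon^{-\gamma}$ with $0<\gamma<2$, then*

$$d(\bar f_n)=O_P(n^{-1/(2+\gamma)}).$$

Part III (Optimality). *Suppose that $H(\epsilon,\mathcal F^*)$ is of exact order $\epsilon^{-\gamma}$ as $\epsilon\to0$, where $0<\gamma<2$. Suppose also that each $g\in\mathcal F$ is the spectral density of a Gaussian process $\mathbb P_g$ satisfying Assumption 2.1 with common $K$ and $\kappa$, and that the eigenvalues of the covariance matrices are bounded away from zero uniformly in $g$ and $n$. Then, for large $n$, every estimator $T_n$ satisfies*

$$\sup_{g\in\mathcal F}\mathbb P_g\big(\rho_2(T_n-1/g)\ge cn^{-1/(2+\gamma)}\big)\ge\tfrac12 .$$

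EXAMPLE 2.5. Let Assumption 2.2 hold.

(a) Consider an autoregression with coefficients in a compact subset of the stability region and a monotone variance function with values in a compact subset of $(0,\infty)$. Here $\gamma=1$, so $\bar f_n$ has rate $n^{-1/3}$. The bounds in Section 3 of [6] are $n^{-1/4}$ for global estimation and $n^{-1/3}\log n$ for a sieve.

(b) If $\mathcal F^*$ lies in a Hölder ball of order $s>1$ in $(u,\lambda)$, then $\gamma=2/s$ and the rate is $n^{-s/(2s+2)}$.

(c) If the members of $\mathcal F$ are only required to be nonincreasing in $u$ and in $|\lambda|$, the entropy is $O(\epsilon^{-2}\log^2(1/\epsilon))$ by [9]. Then (4) gives the rate $n^{-1/4}\log n$.

2.4. *Discussion.* The pre-periodogram is, up to scale, an isometric image of the matrix $XX'$, where $X=(X_{1,n},\dots,X_{n,n})'$. A class with $2^k$ members can therefore adapt to the signs of $k$ coordinates of $X$ in a suitable basis. It then gains an amount of order $k$ from their pairwise products, while a Gaussian process would yield only $\sqrt k$. Averaging prevents this because the block lengths (1) satisfy

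$$\sigma_n^2:=\sum_{j:\,m_j\le n}\frac1{m_j}\le\frac{3+2\log n}L,\qquad\text{hence}\quad\sigma_n\le1,\quad\sigma_n^2\log n\to0 .\tag{5}$$

At the same time, the blocks are short enough for the bias to be of order $n^{-1/2}$ up to logarithms.

One might instead try to rescue bracketing with a quadratic statistic that is nonnegative by construction, such as the periodograms on segments used in [5]. Wigner [21] showed that a nonnegative quadratic time-frequency distribution cannot have both exact marginals. The next result is a statistical counterpart.

PROPOSITION 2.6. *Let $Q_n(u,\lambda)=(2\pi)^{-1}X'P_n(u,\lambda)X$, where the deterministic matrices $P_n(u,\lambda)$ are symmetric, positive semidefinite, integrable and even in $\lambda$. For each $\kappa>0$ there are a Gaussian process satisfying Assumption 2.1 with $\inf f>0$ and a bounded $\phi\in\mathcal H$ such that $\sqrt n\langle\phi,Q_n-f\rangle$ is not $O_P(1)$.*

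**3. The two empirical spectral processes.** For $\phi\in\mathcal H$, define

$$E_n(\phi)=\sqrt n\,\langle\phi,J_n-f\rangle,\qquad\bar E_n(\phi)=\sqrt n\,\langle\phi,\bar J_n-f\rangle .$$

Let $E$ be the centered Gaussian process that is linear in $\phi$ and has

$$\operatorname{var}E(\phi)=4\pi\int_0^1\int_{-\pi}^\pi\phi^2f^2\,d\lambda\,du+\kappa_4\int_0^1\Big(\int_{-\pi}^\pi\phi f\,d\lambda\Big)^2du,\tag{6}$$

where $\kappa_4=\mathbb E\varepsilon_t^4-3$. Weak convergence in $\ell^\infty(\Phi)$ always means convergence to a tight limit.

THEOREM 3.1 (The entropy integral of the pre-periodogram).

(i) *If $\rho_2(\phi)\le\delta$ on $\Phi$, then*

$$\mathbb E\sup_{\Phi}|E_n|\le C\int_0^\delta H_n(\epsilon,\Phi)\,d\epsilon .$$

(ii) *If $\int_0^1H(\epsilon,\Phi)\,d\epsilon<\infty$, then $E_n$ converges weakly to $E$ in $\ell^\infty(\Phi)$.*

(iii) *Let $h:(0,1]\to[0,\infty)$ be nonincreasing with $\int_0^1h=\infty$. There is a uniformly bounded class $\Phi$ with $H_\infty(\epsilon,\Phi)\le h(\epsilon)$ on $(0,1]$ such that, for standard Gaussian white noise, $\sup_\Phi|E_n|\to\infty$ in probability along a subsequence.*

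Parts (i) and (ii) are short consequences of the Hanson–Wright inequality. Part (iii) shows that the condition in (ii) is the best possible. Taking $h(\epsilon)=1/\epsilon$, it also shows that the analogue of Ossiander's bracketing theorem [15] is false for the pre-periodogram.

The positive results rest on the following inequality. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. For real matrices $A_1,\dots,A_D$ of a common size, put $A(z)=\sum_kz_kA_k$. We call them a *$\sigma$-family*, where $\sigma>0$, if

$$\|A(z)\|_F\le|z|\ \text{ for all }z\in\mathbf R^D,\qquad\Big\|\sum_kA_kA_k'\Big\|\le\sigma^2,\qquad\Big\|\sum_kA_k'A_k\Big\|\le\sigma^2 .\tag{7}$$

THEOREM 3.2 (Comparison inequality). *Let $A_1,\dots,A_D$ be a $\sigma$-family of $q\times q$ matrices, let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_q)'$ be as in Assumption 2.1, and let $\xi$ be standard Gaussian in $\mathbf R^D$. Then, for every bounded $T\subset\mathbf R^D$,*

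$$\mathbb E\sup_{z\in T}|\varepsilon'A(z)\varepsilon-\operatorname{tr}A(z)|\le C\big(1+\sigma\sqrt{\log2D}\big)\,\mathbb E\sup_{z\in T}|z'\xi|,$$

*where $C$ depends only on $\nu$.*

Let $W$ be the isonormal Gaussian process on $\mathcal H$. Put $w(\Phi)=\mathbb E\sup_\Phi|W|$, understood as the supremum over finite subsets of $\Phi$, and let

$$\Phi_\delta=\{\phi-\psi:\phi,\psi\in\Phi,\ \rho_2(\phi-\psi)\le\delta\}.$$

The class $\Phi$ is *pregaussian* if it is totally bounded and $w(\Phi_\delta)\to0$ as $\delta\to0$. By Dudley's bound, $\int_0^1\sqrt{H(\epsilon,\Phi)}\,d\epsilon<\infty$ is sufficient.

THEOREM 3.3 (The averaged pre-periodogram).

(i) *For every class $\Phi$ on which $\rho_2(\phi)\le\delta$,*

$$\mathbb E\sup_\Phi|\bar E_n-\mathbb E\bar E_n|\le C\min\Big\{w(\Phi),\ \int_0^\delta\sqrt{H_n(\epsilon,\Phi)}\,d\epsilon\Big\}.$$

(ii) *We have $\rho_2(\mathbb E\bar J_n-f)\le Cn^{-1/2}\log n\,\log\log n$. If $\kappa>1/2$, then $\|\mathbb E\bar J_n-f\|_1=o(n^{-1/2})$.*

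(iii) *We have $\mathbb E\|\bar J_n-\mathbb E\bar J_n\|_\infty\to0$. If $\inf f>0$, then $\mathbb P(\inf\bar J_n\ge\frac12\inf f)\to1$.*

THEOREM 3.4 (Functional central limit theorem).

(i) *If $\Phi$ is pregaussian, then $\bar E_n-\mathbb E\bar E_n$ converges weakly to $E$ in $\ell^\infty(\Phi)$. If, in addition, $\Phi$ is uniformly bounded and $\kappa>1/2$, then so does $\bar E_n$.*

(ii) *Suppose that $\inf f>0$ and that $\varepsilon_t^2$ is not constant. If $E$ has a tight version in $\ell^\infty(\Phi)$, then $\Phi$ is pregaussian.*

By (ii), in the nondegenerate case no statistic can converge to $E$ on a class that is not pregaussian. Part (i) applies, for example, to the indicators of all convex subsets of $(0,1]\times[0,\pi]$, extended evenly, whose entropy is of order $1/\epsilon$. When $\inf f>0$, Theorem 3.3(iii) allows $\bar J_n$ to be replaced by its positive part in the limit theorem for $\bar E_n$ and in the $O_P$ rates. The condition $\kappa>1/2$ is used only for the $L_1$ bias. We do not know whether it can be removed by a different construction.

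**4. Proofs.** We begin with some common notation. The map

$$(t,j)\mapsto(s,s')=(\lfloor t+1/2+j/2\rfloor,\ \lfloor t+1/2-j/2\rfloor)$$

has inverse $t=\lfloor(s+s')/2\rfloor$, $j=s-s'$. For a symmetric $n\times n$ matrix $S$, define $J[S]$ like $J_n$, with $S_{ss'}$ in place of $Y_{t,j}$. Then $J_n=J[XX']$ and $J[I]=1/(2\pi)$. Parseval's identity gives

$$\langle J[S],J[\tilde S]\rangle=\frac{\operatorname{tr}(S\tilde S)}{2\pi n}.\tag{8}$$

Hence for each $\phi\in\mathcal H$ there is a symmetric matrix $U(\phi)$ with

$$\sqrt n\,\langle\phi,J[S]\rangle=\operatorname{tr}(U(\phi)S),\qquad\|U(\phi)\|_F\le\rho_2(\phi)/\sqrt{2\pi}.\tag{9}$$

Write $X=\Gamma\varepsilon$. The absolute row and column sums of $\Gamma$ are at most $K_0=\sum_jK/\ell(j)$, so $\|\Gamma\|\le K_0$. Inequalities for finitely many innovations are applied to $X$ by keeping finitely many columns of $\Gamma$ and passing to the limit in $L_4$. In particular, (9) and Lemma A.1(a) give

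$$\mathbb P\big(|E_n(\phi)-\mathbb EE_n(\phi)|>x\rho_2(\phi)\big)\le Ce^{-cx},\qquad x>0 .\tag{10}$$

Lemma A.2 gives

$$|\mathbb EE_n(\phi)|\le C\rho_2(\phi).\tag{11}$$

Finally, by Bernstein's inequality for trigonometric polynomials, $\|J[S]\|_\infty$ is at most twice the maximum of $|J[S]|$ over the $n$ time points and $8n$ equally spaced frequencies. The same holds for $\Pi_nJ[S]$. We call these $8n^2$ points the *grid*.

The following lemma is the source of the lower bounds.

LEMMA 4.1. *Let $X$ be standard Gaussian. There are absolute constants $c_1,C>0$ with the following property. For $1\le k\le n$ there is a set $\mathcal S(n,k)\subset\mathcal H$ of at most $2^k$ functions, bounded by one and constant in $u$ on each cell, such that*

$$\mathbb E\Big(c_1k-\max_{\mathcal S(n,k)}E_n\Big)_+\le C.$$

PROOF. For a unit vector $x$, let $\psi_x=\operatorname{sign}J[xx']$. By (9),

$$\|U(\psi_x)\|_F\le1,\qquad\beta(x):=x'U(\psi_x)x=\sqrt n\,\|J[xx']\|_1 .$$

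We first show that $\beta(x)$ is bounded below for most $x$. Let $\zeta$ be standard Gaussian in $\mathbf R^n$, and put $Z=J[\zeta\zeta']$. By (8), $\mathbb E\rho_2(Z)^2\ge n/(2\pi)$. Each value $Z(u,\lambda)$ is a Gaussian quadratic form with mean $1/(2\pi)$ and variance at most $Cn$, so $\mathbb E\|Z\|_4^4\le Cn^2$. Hölder's inequality gives

$$\mathbb E\rho_2(Z)^2\le(\mathbb E\|Z\|_1)^{2/3}(\mathbb E\|Z\|_4^4)^{1/3},$$

and hence $\mathbb E\|Z\|_1\ge c\sqrt n$. By (8) again, the gradient of $\zeta\mapsto\|Z\|_1$ has length at most $2|\zeta|/\sqrt n$. The Gaussian Poincaré inequality yields $\operatorname{var}\|Z\|_1\le4$. Since $\beta(\zeta/|\zeta|)=\sqrt n\|Z\|_1/|\zeta|^2$, Chebyshev's inequality shows that, for some $c_0>0$, the set $\{\beta<c_0\}$ has uniform measure at most $C/n$ on the sphere.

For an orthonormal basis $v_1,\dots,v_n$ and $\eta\in\{-1,1\}^k$, put $x_\eta=k^{-1/2}\sum_{i\le k}\eta_iv_i$. If the basis is uniformly random, each $x_\eta$ is uniform on the sphere. We can therefore fix a basis for which $\beta(x_\eta)<c_0$ holds for at most a fraction $C/n$ of all $\eta$. Let $\mathcal S(n,k)=\{\psi_{x_\eta}\}$.

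Now choose $\eta_i=\operatorname{sign}(v_i'X)$. Let $\mu=\sqrt{2/\pi}$, and let $P$ be the projection on the span of $v_1,\dots,v_k$. Given $\eta$, we have $X=\mu\sqrt k\,x_\eta+e$. The coordinates of $e$ in our basis are independent and centered, with bounded fourth moments, and the covariance of $e$ is $I-\mu^2P$. With $U=U(\psi_{x_\eta})$,

$$E_n(\psi_{x_\eta})=X'UX-\operatorname{tr}U=\mu^2k\beta(x_\eta)+R,$$

where

$$R=2\mu\sqrt k\,x_\eta'Ue+\big(e'Ue-\mathbb E[e'Ue\mid\eta]\big)-\mu^2\operatorname{tr}(PU).$$

Since $\|U\|_F\le1$, we have $\mathbb ER^2\le Ck$. With $c_1=\mu^2c_0/2$,

$$\big(c_1k-E_n(\psi_{x_\eta})\big)_+\le\frac{R^2}{c_1k}+2c_1k\,\mathbf 1\{\beta(x_\eta)<c_0\}.$$

The vector $\eta$ is uniformly distributed and $k\le n$, so the right side has bounded expectation. $\square$

PROOF OF THEOREM 3.1. (i) By (11), it suffices to treat the centered process. Chain along minimal nets of radii $\epsilon_i=2^{-i}\delta$, starting from $\{0\}$. Stop at the last index $i_0$ with $1+H(\epsilon_{i_0},\Phi)\le n$. By (10), the links at level $i\le i_0$ contribute at most $C\epsilon_iH_n(\epsilon_i,\Phi)$ to the expected supremum. By (9), the remainder contributes at most

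$$C\epsilon_{i_0}\mathbb E|X|^2\le C\epsilon_{i_0}n\le C\epsilon_{i_0+1}H_n(\epsilon_{i_0+1},\Phi).$$

If there is no last index, there is no remainder, because $E_n$ is continuous on $\mathcal H$. Summation gives (i).

(ii) Let $\mathcal D$ be the dense subspace of finite sums $\sum_jh_j(u)\cos(j\lambda)$ with $h_j\in C^1[0,1]$. Theorem 2.5 of [7] gives finite-dimensional convergence to $E$ for functions with finite supremum norm and finite variation in each variable and jointly, under Assumption 2.1 and with evaluation at $t/n$. For $\phi\in\mathcal D$, the step function $\phi(\lceil nu\rceil/n,\lambda)$ differs from $\phi$ by $O(1/n)$ uniformly. By (10), (11) and the boundedness of $f$, the two conventions then differ by $o_P(1)$. Since $\mathbb EE_n(\phi)^2\le C\rho_2(\phi)^2$, finite-dimensional convergence extends from $\mathcal D$ to $\mathcal H$. Asymptotic equicontinuity follows by applying (i) to $\Phi_\delta$, whose entropy is at most $2H(\epsilon/2,\Phi)$.

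(iii) Define integers $k_l\ge0$ by $k_1+\dots+k_l=\lfloor h(2^{-l})\rfloor$. Then

$$2\sum_l2^{-l}k_l=\sum_l2^{-l}\lfloor h(2^{-l})\rfloor=\infty .$$

Divide $\mathbf N$ into consecutive finite intervals $\mathcal I_i$ with $\sum_{l\in\mathcal I_i}2^{-l}k_l\ge i$. Choose increasing sample sizes $n_i\ge\max_{l\in\mathcal I_i}k_l$. For $l\in\mathcal I_i$, let $\mathcal S_l=\mathcal S(n_i,k_l)$, with $\mathcal S_l=\{0\}$ if $k_l=0$. Put

$$\Phi=\Big\{\sum_{l\ge1}2^{-l-2}\psi_l:\ \psi_l\in\mathcal S_l\Big\}.$$

Fixing $\psi_1,\dots,\psi_l$ leaves a set of diameter at most $2^{-l-1}$ in the supremum norm. Therefore $H_\infty(\epsilon,\Phi)\le k_1+\dots+k_l\le h(\epsilon)$ for $2^{-l-1}<\epsilon\le2^{-l}$, $l\ge0$.

Fix $\psi_l^0\in\mathcal S_l$, and compare two members of $\Phi$ that differ only at indices in $\mathcal I_i$. Lemma 4.1 and (10) give

$$2\sup_\Phi|E_{n_i}|\ge\sum_{l\in\mathcal I_i}2^{-l-2}\Big(\max_{\mathcal S_l}E_{n_i}-E_{n_i}(\psi_l^0)\Big)\ge\frac{c_1i}4-O_P(1).\qquad\square$$

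The next lemma is the core of the positive results.

LEMMA 4.2. *For a $\sigma$-family of $p\times q$ matrices $A_1,\dots,A_D$ and a standard Gaussian vector $\zeta$ in $\mathbf R^q$,*

$$\Big(\mathbb E\sup_{|z|\le1}|A(z)\zeta|^2\Big)^{1/2}\le1+6\sigma\sqrt{\log2D}.$$

PROOF. Fix $D$ and $\sigma$. Let $\Lambda$ be the supremum of the left side over all $\sigma$-families of $D$ matrices *of all sizes*. It is finite, because the expectation is at most $\sum_k\|A_k\|_F^2\le D$.

Take one such family, and let $G$ be the matrix with columns $A_1\zeta,\dots,A_D\zeta$. The supremum in the lemma is $\|G\|^2$. Write $G=\sum_i\zeta_iG_i$, where $G_i$ has columns $A_1e_i,\dots,A_De_i$ and $(e_i)$ is the standard basis. The first condition in (7) says that $\|\mathbb EG'G\|\le1$.

Let $\tilde G$ be an independent copy of $G$. The pair $(G\pm\tilde G)/\sqrt2$ has the same law as $(G,\tilde G)$. Together with Jensen's inequality, this gives

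$$\mathbb E\|G\|^2\le1+\mathbb E\|G'G-\tilde G'\tilde G\|\le1+2\,\mathbb E\|G'\tilde G\|.\tag{12}$$

Given $\zeta$, the matrix $G'\tilde G=\sum_i\tilde\zeta_iG'G_i$ is a Gaussian series of size $D\times D$. We compute its two variance terms in Lemma A.1(b). Since $\sum_iG_iG_i'=\sum_kA_kA_k'$, the first satisfies

$$\Big\|\sum_iG'G_iG_i'G\Big\|\le\sigma^2\|G\|^2 .\tag{13}$$

For the second, let $N_k$ be the $Dq\times q$ matrix obtained by stacking $\sigma^{-1}A_k'A_l$, $l=1,\dots,D$. Then

$$z'\Big(\sum_iG_i'GG'G_i\Big)z=\|A(z)'G\|_F^2=\sum_l|A(z)'A_l\zeta|^2=\sigma^2|N(z)\zeta|^2 .\tag{14}$$

The matrices $N_1,\dots,N_D$ are again a $\sigma$-family. The first and third conditions in (7) follow from

$$\|N(z)\|_F^2=\sigma^{-2}\operatorname{tr}\Big(A(z)'\sum_lA_lA_l'\,A(z)\Big)\le|z|^2,$$

$$\sum_kN_k'N_k=\sigma^{-2}\sum_lA_l'\Big(\sum_kA_kA_k'\Big)A_l\preceq\sigma^2I .$$

For the second, note that the block row $(A_1',\dots,A_D')$ has norm at most $\sigma$. For $y=(y_1,\dots,y_D)$ with $y_l\in\mathbf R^q$, it follows that

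$$\sum_k|N_k'y|^2=\sigma^{-2}\sum_k\Big|\sum_lA_l'A_ky_l\Big|^2\le\sum_{k,l}|A_ky_l|^2\le\sigma^2|y|^2 .$$

By (13), (14) and the definition of $\Lambda$, the square root of each variance term has expectation at most $\sigma\Lambda$. Lemma A.1(b) therefore gives $\mathbb E\|G'\tilde G\|\le2\sigma\Lambda\sqrt{2\log2D}$. Insert this in (12) and take the supremum over families. We obtain $\Lambda^2\le1+b\Lambda$ with $b=4\sqrt2\,\sigma\sqrt{\log2D}$, and hence $\Lambda\le1+b$. $\square$

PROOF OF THEOREM 3.2. Define a seminorm on $q\times q$ matrices by $\|S\|_T=\sup_{z\in T}|\operatorname{tr}(A(z)'S)|$. Let $\zeta,\tilde\zeta$ be independent standard Gaussian vectors. We claim that

$$\mathbb E\|\varepsilon\varepsilon'-I\|_T\le C\,\mathbb E\|\tilde\zeta\zeta'\|_T .\tag{15}$$

For the off-diagonal part, apply Lemma A.1(c). Then apply Lemma A.1(d) twice, conditionally, to replace the two innovation vectors by Gaussian vectors.

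For the diagonal part, Lemma A.1(d) replaces $\varepsilon_i^2-1$ by $\tilde\zeta_i\zeta_i$. Multiplying both $\tilde\zeta_i$ and $\zeta_i$ by the same random sign, independently for each $i$, does not change their joint law. Averaging over the signs leaves only the diagonal of $\tilde\zeta\zeta'$. Jensen's inequality completes the proof of (15).

With $G$ as in Lemma 4.2, we have $\|\tilde\zeta\zeta'\|_T=\sup_T|z'G'\tilde\zeta|$. Given $\zeta$, the Gaussian vector $G'\tilde\zeta$ has covariance at most $\|G\|^2I$. By Lemma A.1(e), the right side of (15) is at most $C\,\mathbb E\|G\|\cdot\mathbb E\sup_T|z'\xi|$. Now apply Lemma 4.2. $\square$

PROOF OF THEOREM 3.3. We may assume $m_0\le n$, since otherwise $\bar J_n=0$.

(i) Consider the pairs $(j,B)$ in which $m_j\le n$ and $B$ is a block for lag $j$. Their number is $D\le n\sigma_n^2\le n$. Let $A_{j,B}$ have the entry $|B|^{-1/2}$ at those positions $(s,s')$ with $s-s'=j$ and $\lfloor(s+s')/2\rfloor\in B$, and zeros elsewhere.

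These matrices have disjoint supports and Frobenius norm at most one. For fixed $j$, both $\sum_BA_{j,B}A_{j,B}'$ and $\sum_BA_{j,B}'A_{j,B}$ are diagonal, with entries at most $1/m_j$. Thus the $A_{j,B}$ form a $\sigma_n$-family, and so do the matrices $K_0^{-2}\Gamma'A_{j,B}\Gamma$. Theorem 3.2 and (5) give, for all bounded $T\subset\mathbf R^D$,

$$\mathbb E\sup_{z\in T}|X'A(z)X-\mathbb EX'A(z)X|\le C\,\mathbb E\sup_{z\in T}|z'\xi| .\tag{16}$$

For $\phi\in\mathcal H$, put

$$z_{j,B}(\phi)=\Big(\frac n{2\pi|B|}\Big)^{1/2}\int_{\{u:\lceil nu\rceil\in B\}}\int_{-\pi}^\pi\phi(u,\lambda)\cos(j\lambda)\,d\lambda\,du .$$

Then $\sqrt n\langle\phi,\bar J_n\rangle=(2\pi)^{-1/2}X'A(z(\phi))X$, and Bessel's inequality gives $|z(\phi)|\le\rho_2(\phi)$. By Lemma A.1(e), $\mathbb E\sup_\Phi|z(\phi)'\xi|\le w(\Phi)$. This proves the first bound.

For the second, chain the Gaussian process $z(\phi)'\xi$ as in the proof of Theorem 3.1(i). The links now contribute $C\epsilon_i\sqrt{H_n(\epsilon_i,\Phi)}$, and the remainder contributes at most $\epsilon_{i_0}\mathbb E|\xi|\le\epsilon_{i_0}\sqrt n$.

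(ii) With $b_j$ as in Lemma A.2,

$$\int_0^1b_j^2\le\frac Cn\Big(\frac1{\ell(j)}+\frac{m_j}{\ell(j)^2}\Big).$$

The sum over $j$ is at most $CL\omega/n$, which gives the first assertion. For the second, use the triangle inequality for $|j|\le n^{1/3}$, and Parseval's identity for the remaining lags. This gives

$$\|\mathbb E\bar J_n-f\|_1\le Cn^{-2/3}L\omega+Cn^{-1/2}\big(\log^{-\kappa}n+L\log^{-1-2\kappa}n\big)^{1/2},$$

which is $o(n^{-1/2})$ if $\kappa>1/2$.

(iii) By (2), $\bar J_n(u,\lambda)=X'A(z)X$ for a vector $z=z(u,\lambda)$ with $|z|\le\sigma_n$. Applying (16) to the $8n^2$ vectors from the grid gives

$$\mathbb E\|\bar J_n-\mathbb E\bar J_n\|_\infty\le C\sigma_n\sqrt{\log n}\to0 .$$

All lags $|j|\le\omega$ use the same blocks. By Lemma A.2, $\mathbb E\bar J_n(u,\lambda)$ therefore differs from the average of $f(\cdot,\lambda)$ over the cells of $B_0(u)$ by at most

$$C\omega/m_0+C\sum_{|j|>\omega}1/\ell(j)=o(1),$$

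uniformly in $(u,\lambda)$. That average is at least $\inf f$. $\square$

PROOF OF THEOREM 3.4. (i) We have

$$\bar E_n(\phi)-\mathbb E\bar E_n(\phi)=E_n(\Pi_n\phi)-\mathbb EE_n(\Pi_n\phi).$$

For $\phi\in\mathcal D$, we have $\Pi_n\phi\to\phi$ because $m_j/n\to0$ for each $j$, and $\mathbb EE_n(\phi)\to0$ by Lemma A.2. Both statements extend to $\mathcal H$, since $\|\Pi_n\|\le1$ and (11) holds. By (10), the right side of the display is $E_n(\phi)+o_P(1)$. The finite-dimensional distributions therefore converge to those of $E$.

Theorem 3.3(i) bounds the expected supremum over $\Phi_\delta$ by $Cw(\Phi_\delta)$. This gives asymptotic equicontinuity and hence weak convergence ([20], Section 1.5). If $\Phi$ is uniformly bounded and $\kappa>1/2$, then $\sup_\Phi|\mathbb E\bar E_n|\to0$ by Theorem 3.3(ii).

(ii) Here $\kappa_4>-2$. By (6) and the Cauchy–Schwarz inequality,

$$c\rho_2(\phi)^2\le\operatorname{var}E(\phi)\le C\rho_2(\phi)^2\qquad\text{on }\mathcal H,$$

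where $c$ now also depends on $\inf f$ and $\kappa_4$. For a tight Gaussian process, the index set is totally bounded and the paths are uniformly continuous in the standard deviation metric ([20], Example 1.5.10). Its supremum is integrable, so $\mathbb E\sup_{\Phi_\delta}|E|\to0$. Lemma A.1(e) gives $w(\Phi_\delta)\to0$. $\square$

PROOF OF THEOREM 2.4. Let $\tilde f$ minimize $\mathcal L(\cdot;Q)$ up to $1/n$, and put $\tilde\phi=1/\tilde f-1/f_{\mathcal F}$. Strong convexity of $-\log$ on $(0,M]$ and Assumption 2.2 give

$$\mathcal L(g;f)-\mathcal L(f_{\mathcal F};f)\ge d(g)^2/(8\pi M^2),\qquad g\in\mathcal F$$

(see Lemma 5.1(i) of [6]). Hence

$$d(\tilde f)^2\le C\big(|\langle\tilde\phi,Q-f\rangle|+1/n\big).\tag{17}$$

For Part I, (17) gives $d(\bar f_n)\le C\rho_2(\bar J_n-f)+Cn^{-1/2}$. This tends to zero in probability by Theorem 3.3(ii) and (iii).

For Part II, let $\Psi(\delta)=\{1/g-1/f_{\mathcal F}:g\in\mathcal F,\ d(g)\le\delta\}$. The integrand in (4) is nonincreasing. Theorem 3.3(i) and (ii) therefore give, for $Q=\bar J_n$,

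$$\mathbb E\sup_{\phi\in\Psi(\delta)}|\langle\phi,Q-f\rangle|\le C\delta\delta_n\qquad\text{for all }\delta\ge\delta_n .\tag{18}$$

By (17), (18) and Markov's inequality, $\mathbb P(\delta/2<d(\bar f_n)\le\delta)\le C\delta_n/\delta$. Sum this over $\delta=2^ix\delta_n$, $i\ge1$.

For Part III, we use the usual entropy form of Fano's argument (cf. [22]). Let $\Sigma_g$ be the covariance matrix under $\mathbb P_g$. The eigenvalues are bounded above and below, so (8) and (11) bound the Kullback–Leibler divergence between $\mathbb P_g$ and $\mathbb P_h$ by

$$C\|\Sigma_g-\Sigma_h\|_F^2=2\pi Cn\,\rho_2(\mathbb E_gJ_n-\mathbb E_hJ_n)^2\le C'\big(n\rho_2(1/g-1/h)^2+1\big).$$

Compare a maximal $\epsilon$-separated subset of $\mathcal F^*$ with a minimal cover of radius $R\epsilon$, where $R$ is a large constant. One ball of the cover contains at least $\exp(c\epsilon^{-\gamma})$ of the separated points. Fano's inequality applied to these points gives the assertion when $\epsilon$ is a small multiple of $n^{-1/(2+\gamma)}$. $\square$

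PROOF OF THEOREM 2.3. *Part I.* Let $\delta_n$ be the asserted rate. Then $\int_0^{\delta_n}H_n(\epsilon,\mathcal F^*)\,d\epsilon\le C\sqrt n\,\delta_n^2$. Indeed, the integral is $O(\delta_n^{1-\gamma})$, $O(\log n)$ or $O(n^{1-1/\gamma})$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Theorem 3.1(i) gives (18) for $Q=J_n$, and we conclude as above.

*Part II.* Here $f=1/(2\pi)$. For $|\phi|\le1/2$, define $g_\phi$ by $1/g_\phi=2\pi(1-\phi)$, and put

$$\Delta_n(\phi)=4\pi\{\mathcal L(f;J_n)-\mathcal L(g_\phi;J_n)\}.$$

Since $0\le-\log(1-x)-x\le x^2$ for $|x|\le1/2$,

$$2\pi n^{-1/2}E_n(\phi)-\rho_2(\phi)^2\le\Delta_n(\phi)\le2\pi n^{-1/2}E_n(\phi).\tag{19}$$

For $N\ge1$, let $\epsilon_N=r_N$ if $\gamma<1$ and $\epsilon_N=N^{-1/\gamma}$ if $\gamma\ge1$. Put $k_N=\lfloor\epsilon_N^{-\gamma}\rfloor$. In both cases,

$$1\le k_N\le N,\qquad\epsilon_N\le r_N,\qquad\epsilon_N^{1-\gamma}=\sqrt N\,r_N^2 .$$

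With $\alpha=\min(1/6,c_1/36)$, define

$$\Phi^{(N)}=\{\alpha(2r_N+\epsilon_N\psi):\psi\in\mathcal S(N,k_N)\},\qquad\mathcal F=\{f\}\cup\bigcup_{N\ge1}\{g_\phi:\phi\in\Phi^{(N)}\}.$$

Every $\phi\in\Phi^{(N)}$ satisfies $\alpha r_N\le\phi\le3\alpha r_N$.

We check the entropy. For $\epsilon\le1$, at most $\epsilon^{-4}$ indices $N$ have $\epsilon_N>\epsilon$, and each contributes at most $2^{\epsilon^{-\gamma}}$ functions. Every other function is within $\epsilon$ of a constant in $[0,1]$. Hence $H_\infty(\epsilon,\mathcal F^*)\le C\epsilon^{-\gamma}$.

We have $\sqrt n\,r_n\to\infty$ and $E_n(1)=O_P(1)$. Lemma 4.1 and (19) give

$$\max_{\Phi^{(n)}}\Delta_n\ge(\pi\alpha c_1-18\pi\alpha^2-o_P(1))\,r_n^2\ge\Big(\frac\pi2\alpha c_1-o_P(1)\Big)r_n^2 .\tag{20}$$

It remains to show that the candidates close to $f$ gain less. Let $T\ge1$, and consider all $N\ge Tn$.

If $\gamma<1$, then (10) and a union bound give $\max_{\mathcal S(N,k_N)}|E_n|\le Ck_N$ for all $N\ge n$, outside an event of probability at most $C\sum_{N\ge n}e^{-k_N}\to0$. Moreover, $\epsilon_Nk_N\le T^{-(1-\gamma)/(2+2\gamma)}\sqrt n\,r_n^2$.

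If $\gamma\ge1$, then (9) gives $|E_n(\psi)|\le|X|^2+\sqrt n\le3n$ for all $|\psi|\le1$, with probability tending to one. Moreover, $\epsilon_Nn\le T^{-1/\gamma}\sqrt n\,r_n^2$.

In either case, (19) shows that for some $\tau>0$,

$$\sup_{N\ge Tn}\max_{\Phi^{(N)}}\Delta_n\le(C\alpha T^{-\tau}+o_P(1))\,r_n^2 .$$

Fix $T$ with $CT^{-\tau}\le c_1$, and compare with (20). With probability tending to one, $\hat f_n=g_\phi$ for some $\phi\in\Phi^{(N)}$ with $N<Tn$. Then $\phi\ge\alpha r_N\ge cr_n$ everywhere, which proves Part II.

*Part III.* Let $k=\lceil n^{\gamma/(4+\gamma)}\rceil$. For large $n$, we first find a $k$-dimensional subspace $\mathcal V\subset\mathbf R^n$ with

$$\|J[xx']\|_\infty\le C\sqrt{k/n}\,|x|^2\qquad\text{for all }x\in\mathcal V .\tag{21}$$

At each grid point, $J[xx']=x'Rx$ for a symmetric matrix $R$ with $\|R\|\le1$ and $\operatorname{tr}R=1/(2\pi)$. Let $\Xi$ be an $n\times k$ standard Gaussian matrix. Lemma A.1(a) and a $1/4$-net of the unit sphere with at most $9^k$ points give $\mathbb P(\|\Xi'R\Xi\|>C\sqrt{nk})\le2e^{-k}$. The same argument bounds $\|\Xi'\Xi-nI\|$. A union bound over the grid shows that the range of $\Xi$ satisfies (21) with positive probability.

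Let $\mathcal B$ be the set of symmetric matrices with range in $\mathcal V$ and trace norm at most one. Put $\phi_S=kJ[S]$ and $\mathcal F_n=\{g_{\phi_S}:S\in\mathcal B\}$. Then $\mathcal F_n^*$ is convex, and (21) gives $\|\phi_S\|_\infty\le Ck^{3/2}n^{-1/2}\to0$.

The Gaussian width of $\mathcal B$ is at most $C\sqrt k$. By Sudakov's inequality, its entropy at Frobenius radius $\eta$ is at most $Ck/\eta^2$. For $\eta<k^{-1/2}$, a volume argument inside balls of radius $k^{-1/2}$ improves this to $Ck^2\log(3/(\eta\sqrt k))$. Thus the entropy is at most $Ck^2(\eta\sqrt k)^{-\gamma}$ for all $\eta>0$. Since $\rho_2(\phi_S)=k\|S\|_F/\sqrt{2\pi n}$,

$$H(\epsilon,\mathcal F_n^*)\le Ck^{2+\gamma/2}n^{-\gamma/2}\epsilon^{-\gamma}\le C\epsilon^{-\gamma}.$$

Let $X_{\mathcal V}$ be the projection of $X$ on $\mathcal V$, so that $|X_{\mathcal V}|^2=k(1+o_P(1))$. By (8),

$$2\pi n^{-1/2}E_n(\phi_S)=\frac kn(X_{\mathcal V}'SX_{\mathcal V}-\operatorname{tr}S).$$

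If $S$ is the projection on the line through $X_{\mathcal V}$, then (19) gives $\Delta_n(\phi_S)\ge(1-\frac1{2\pi}-o_P(1))k^2/n$. On the other hand, $\Delta_n(\phi_S)\le(1+o_P(1))\|S\|_Fk^2/n$ uniformly over $\mathcal B$. The estimator therefore has $\|S\|_F\ge1/2$ with probability tending to one. Its error is then at least $ck/\sqrt n$, as asserted. $\square$

REMARK 4.3. In the proofs of Theorem 3.1(iii) and of Theorem 2.3, Parts II and III, the functions that produce the large values at sample size $n$ are constant in $u$ on the cells. Of the competing functions in Part II, only their number and pointwise bounds were used. These proofs therefore also apply when functions are evaluated at $t/n$, as in [6].

PROOF OF PROPOSITION 2.6. Suppose that $\sqrt n\langle\phi,Q_n-f\rangle=O_P(1)$ for all such processes and functions. For Gaussian polynomials of degree two, the $L_4$ and $L_2$ norms are equivalent. By the Paley–Zygmund inequality, the expectations are then bounded. The uniform boundedness principle gives $\|\mathbb EQ_n-f\|_1=O(n^{-1/2})$ for each process.

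We use two families of processes. The first is white noise with variance $1+\eta h(t/n)$, where $h$ has bounded variation and $\eta$ is small. The second is stationary, with $2\pi f=1+2\eta\sum_{j\ge1}c_j\cos(j\lambda)$ and $c_j=O(j^{-5/4})$. It satisfies Assumption 2.1 for small $\eta$, because the sequences of order $|j|^{-5/4}$ form a Banach algebra under convolution, in which the square root is given by the binomial series.

Write $P=P_n(u,\lambda)$ and $\tau_j=\sum_tP_{t,t+j}$. By linearity and a second application of uniform boundedness,

$$\Big\|\sum_tP_{tt}h(t/n)-h(u)\Big\|_1\le Cn^{-1/2}(\|h\|_\infty+V(h)),\tag{22}$$

$$\Big\|\sum_{j\ge1}c_j(\tau_j-\cos j\lambda)\Big\|_1\le Cn^{-1/2}\sup_jj^{5/4}|c_j| .\tag{23}$$

Taking $h=1$ in (22) gives $\|\operatorname{tr}P\|_1\le C$. Next take $h=\mathbf 1_{(0,v]}$ and $h=\mathbf 1_{(v,1]}$, retain the region where $h(u)=0$, and integrate over $v$. Since $P_{tt}\ge0$,

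$$\Big\|\sum_tP_{tt}\,|t/n-u|\Big\|_1\le Cn^{-1/2}.$$

Let $k=\lceil n^{3/5}\rceil$ and $R=\sum_{|t-nu|\ge k/2}P_{tt}$. Then $\|R\|_1\le C\sqrt n/k\to0$. For $j>k$, at least one of $t$ and $t+j$ is at distance at least $k/2$ from $nu$. Positive semidefiniteness and the Cauchy–Schwarz inequality give $|\tau_j|\le2(R\operatorname{tr}P)^{1/2}$. Hence $\|\sup_{j>k}|\tau_j|\|_1\to0$.

In (23), take independent random signs $c_j$ for $k<j\le2k$, and $c_j=0$ otherwise. Khintchine's inequality gives

$$\Big\|\Big(\sum_{k<j\le2k}(\tau_j-\cos j\lambda)^2\Big)^{1/2}\Big\|_1\le Cn^{-1/2}k^{5/4}=o(\sqrt k).$$

But $(\sum\cos^2j\lambda)^{1/2}\ge k^{-1/2}\sum\cos^2j\lambda$, so the left side is at least $(\pi-o(1))\sqrt k$. This is a contradiction. $\square$

## APPENDIX: AUXILIARY RESULTS

We first record the known inequalities used above. In the next lemma, $\varepsilon$ is a finite vector of innovations as in Assumption 2.1, and $\zeta$ is a standard Gaussian vector. A tilde denotes an independent copy. The symbols $x_i,x_{ij}$ denote vectors in a finite-dimensional space with a seminorm $\|\cdot\|_*$.

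LEMMA A.1.

(a) (Hanson–Wright; [17], Theorem 1.1.) *For every square matrix $A$ and $x>0$,*

$$\mathbb P(|\varepsilon'A\varepsilon-\operatorname{tr}A|>x)\le2\exp\big(-c\min\{x^2/\|A\|_F^2,\ x/\|A\|\}\big).$$

(b) ([19], Theorem 4.1.1.) *For $D\times D$ matrices $S_i$,*

$$\mathbb E\Big\|\sum_i\zeta_iS_i\Big\|\le\sqrt{2\log2D}\,\max\Big\{\Big\|\sum_iS_iS_i'\Big\|,\Big\|\sum_iS_i'S_i\Big\|\Big\}^{1/2}.$$

(c) (Decoupling; [11], Theorem 2.4.) *We have*

$$\mathbb E\Big\|\sum_{i\ne j}\varepsilon_i\varepsilon_jx_{ij}\Big\|_*\le4\,\mathbb E\Big\|\sum_{i,j}\varepsilon_i\tilde\varepsilon_jx_{ij}\Big\|_* .$$

(d) *We have*

$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|_*\le C\,\mathbb E\Big\|\sum_i\zeta_ix_i\Big\|_*,\qquad\mathbb E\Big\|\sum_i(\varepsilon_i^2-1)x_i\Big\|_*\le C\,\mathbb E\Big\|\sum_i\zeta_i\tilde\zeta_ix_i\Big\|_* .$$

(e) *If centered Gaussian vectors $Z_1,Z_2$ satisfy $\operatorname{cov}Z_1\preceq\operatorname{cov}Z_2$, then $\mathbb E\|Z_1\|_*\le\mathbb E\|Z_2\|_*$.*

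Part (d) follows from symmetrization and the tail comparison principle ([12], Lemma 4.6), since $\mathbb P(|\zeta_i|>x)\ge ce^{-x^2}$ and $\mathbb P(|\zeta_i\tilde\zeta_i|>x)\ge ce^{-2x}$. Part (e) follows by writing $Z_2$ in law as $Z_1$ plus an independent centered vector and applying Jensen's inequality.

For the bias, let $d_j(u)=\mathbb EY_{\lceil nu\rceil,j}-c(u,j)$. Define $b_j=b_{-j}$ by

$$\mathbb E\bar J_n-f=\frac1{2\pi}\sum_jb_j(u)\cos(j\lambda).$$

LEMMA A.2. *For all $j$, each of $\sup_t|\mathbb EY_{t,j}|$, $\|c(\cdot,j)\|_\infty$, $V(c(\cdot,j))$, $\|d_j\|_\infty$ and $\|b_j\|_\infty$ is at most $C/\ell(j)$. Moreover,*

$$\int_0^1|d_j|\le\frac Cn,\qquad\int_0^1|b_j|\le\frac Cn\Big(1+\frac{m_j}{\ell(j)}\Big),\qquad\rho_2(\mathbb EJ_n-f)^2\le\frac Cn .$$

PROOF. One of $|i|$ and $|i+j|$ is at least $|j|/2$, so

$$\sum_i\frac1{\ell(i)\ell(i+j)}\le\frac C{\ell(j)}.\tag{24}$$

When $s,s'\in\{1,\dots,n\}$ and $s-s'=j$, we have $\mathbb EX_{s,n}X_{s',n}=\sum_ia_{s,n}(i+j)a_{s',n}(i)$. The five bounds now follow from (24) and Assumption 2.1.

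In this covariance, replace each $a_{s,n}(\cdot)$ by $a(s/n,\cdot)$, and likewise for $s'$. The absolute errors, summed over $t$, are at most $2K\sum_iK/\ell(i)$. Next replace $s/n$ and $s'/n$ by $t/n$. The shifts are at most $|j|$ steps, so bounded variation and (24) bound the summed error by $C|j|/\ell(j)\le C$. At most $|j|$ values of $t$ have an index out of range, and they contribute at most $C|j|/\ell(j)\le C$. Thus

$$\sum_t|\mathbb EY_{t,j}-c(t/n,j)|\le C.$$

Passing from $t/n$ to $u$ costs at most $V(c(\cdot,j))/n$ in the integral. This proves the bound for $\int|d_j|$. It follows that $\int d_j^2\le C/(n\ell(j))$, and summing over $j$ gives the last assertion.

If $m_j\le n$, then $b_j$ is the block average of $d_j$ plus the error made in replacing $c(\cdot,j)$ by its block averages. Blocks have length less than $2m_j$, so the latter error has $L_1$ norm at most $2m_jV(c(\cdot,j))/n$. If $m_j>n$, then $b_j=-c(\cdot,j)$, and $\int|b_j|\le C/\ell(j)\le Cm_j/(n\ell(j))$. $\square$
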